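# REALIZED-NOISE DISTANCE CORRECTION FOR PRIVATE PROTOTYPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distance-corrected private prototype classifiers subtract the expected contribution of privacy noise from each squared distance. Their guarantees deteriorate with the feature dimension $d$. We introduce realized distance correction (RDC), which releases one further scalar per class: a noisy squared norm of the Gaussian noise that was actually drawn. Laplace noise of scale $2/\gamma$ on this scalar multiplies the zCDP cost by exactly $(1+\gamma)^2$ in every dimension. With total budget $\rho$ and feature radius $r$, RDC recovers the distances from any fixed query to all $C$ class means, with probability $1-\delta$, to within $12r\sqrt{\log(3C/\delta)/\rho}\,/n_c$ for a class of size $n_c$. The bound has no dimension term or regularization bias and needs no public bank. For budgets up to order $\log(C/\delta)$, it is optimal up to a constant around every dataset, even among mechanisms that know the query. We also determine the exact asymptotic worst-case constant for the scores, which RDC approaches as $\gamma\to0$. No postprocessing of Gaussian sums and counts has this guarantee, and neither does Gaussian perturbation of any Lipschitz statistic of the class sum.

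## 1 INTRODUCTION

A private prototype classifier assigns a query to the nearest noisy class mean (Wahdany et al., 2025). Noise lengthens these distances, most severely for rare classes. Anonymous (2026) compensate by subtracting the expected squared norm of the noise, after shrinking each mean toward the origin (PDC) or toward retrieved public features (PRDC). Their main theorem bounds the deviation from the non-private scores. Without shrinkage, the bound grows polynomially in $d$. With shrinkage, it contains a displacement term that can stay large until a class has about $\sqrt{d/\rho}$ records.

The obstacle is that the squared norm of standard Gaussian noise fluctuates by order $\sqrt d$ around its expectation. The curator knows the realized value, and we show that it can be published with an error independent of $d$. *Realized distance correction* (RDC) subtracts this published value. The prototypes remain ordinary noisy means, and only one offset per class changes.

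Our main theorem bounds the score error by $O(\ell_c\tau_c+\tau_c^2)$, where $\ell_c$ is the clean distance and $\tau_c=(r/n_c)\sqrt{\log(3C/\delta)/\rho}$. Besides removing the dimension, this bound improves as the query approaches a class mean. It amounts to additive error $O(\tau_c)$ in the distance itself, at every distance scale and from a single release.

We then prove matching lower bounds and show that the release had to change. The table gives worst-case distance errors in units of $r/(n\sqrt\rho)$, for classes of size $n\ge2$, fixed $C$, small fixed $\delta$, and $\rho\le1\le n\sqrt\rho$.

| Release | Distance error | Result |
|---|---|---|
| Gaussian sums and counts, any postprocessing | $\Omega(\min\{d^{1/4},n\sqrt\rho\})$ | Theorem 6 |
| Gaussian noise on a Lipschitz statistic of the sum, large $d$ | $\Omega(\sqrt{\log(n\sqrt\rho)})$ | Theorem 7 |
| RDC | $O(1)$ | Theorem 2 |
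| Any $\rho$-zCDP mechanism, even given the query | $\Omega(1)$ | Corollary 5 |

## 2 One-Shot Release of Class Statistics and Noise Norms

### 2.1 Setting

We use the model of Anonymous (2026). A dataset $D$ consists of features $x_i\in\mathbb R^d$ with $\|x_i\|\le r$ and labels $y_i\in[C]$. All norms are Euclidean. Class $c$ has feature sum $S_c$, count $n_c$, and mean $\mu_c=S_c/n_c$. Accuracy statements assume $n_c\ge1$.

Two datasets are adjacent if one contains a single extra record, so the counts are private. A mechanism is $\rho$-zCDP if its output laws $P,Q$ on adjacent datasets satisfy $\mathbb E_Q(dP/dQ)^\alpha\le e^{\alpha(\alpha-1)\rho}$ for all $\alpha>1$ (Bun & Steinke, 2016).

### 2.2 Joint release

Fix $\gamma>0$. For each class, independently draw $G_c\sim\mathcal N(0,I_d)$, $H_c\sim\mathcal N(0,1)$, and $\zeta_c$ with Laplace density $\frac\gamma4e^{-\gamma|t|/2}$. Release

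$$Y_c=S_c+\sigma_SG_c,\qquad \widetilde n_c=n_c+\sigma_nH_c,\qquad W_c=\|G_c\|^2+H_c^2+\zeta_c. \tag{1}$$

The first two components form the release of Anonymous (2026). The third is new.

**Proposition 1 (Privacy).** *The release (1) is $\rho$-zCDP for*

$$\rho=(1+\gamma)^2\left(\frac{r^2}{2\sigma_S^2}+\frac1{2\sigma_n^2}\right), \tag{2}$$

*and for no smaller value. It also satisfies every $(\varepsilon,\delta')$-DP guarantee of the $\rho$-zCDP Gaussian mechanism, so it is $\sqrt{2\rho}$-Gaussian DP in the sense of Dong et al. (2022).*

Ordinary composition does not give this result. Once $(Y_c,\widetilde n_c)$ is fixed, the worst-case sensitivity of the squared noise norm grows as $\sqrt d$. For a fixed pair of adjacent datasets, however, its change is exactly twice the privacy loss of the Gaussian release. The law of that loss does not involve $d$ (Appendix A.1).

Given a total budget $\rho$ and a count-to-sum budget ratio $\beta\in(0,1]$, we satisfy (2) by taking

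$$\sigma_S^2=\frac{(1+\gamma)^2(1+\beta)r^2}{2\rho},\qquad \sigma_n^2=\frac{\sigma_S^2}{\beta r^2}. \tag{3}$$

Thus every bound below includes the cost of $W_c$. The *default parameters* are $\beta=1$ and $\gamma=1/4$.

## 3 Realized Distance Correction

Put $\widehat n_c=\max\{\widetilde n_c,1\}$. RDC selects the class with the largest score

$$g_c(x)=-\left\|x-\frac{Y_c}{\widehat n_c}\right\|^2+\frac{\sigma_S^2W_c}{\widehat n_c^2}. \tag{4}$$

This is the correction-only score of Anonymous (2026) with $W_c$ in place of $d$. The classifier is linear in $x$ and costs $O(Cd)$ per prediction. Its distance estimate is

$$\widehat\ell_c=\min\left\{2r,\sqrt{\max\{-g_c(x),0\}}\right\}. \tag{5}$$

## 4 RECOVERY OF CLEAN SCORES AND DECISIONS

### 4.1 Deviation from clean scores and distances

Fix a query with $\|x\|\le r$. Write $x-\mu_c=\ell_cu_c$, where $\ell_c\ge0$ and $u_c$ is a unit vector. If $\ell_c=0$, choose $u_c$ with $u_c^\top\mu_c\ge0$. The clean score is $s_c^\star(x)=-\ell_c^2$. The quantity $p_c=|u_c^\top\mu_c|/r\in[0,1]$ measures how strongly count error affects this distance.

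For $\delta\in(0,1)$, define

$$L=\log\frac{3C}\delta,\qquad \tau_c=\frac r{n_c}\sqrt{\frac L\rho},\qquad \widehat\tau_c=\frac r{\widehat n_c}\sqrt{\frac L\rho},\qquad \bar\tau_c=\min\{\tau_c,r\},$$

and let $K_\beta(p)=\sqrt{(1+\beta)(1+p^2/\beta)}$.

**Theorem 2 (Dimension-free deviation).** *For every dimension, dataset, and fixed query, with probability at least $1-\delta$ all classes satisfy*

$$|g_c(x)-s_c^\star(x)|\le2(1+\gamma)K_\beta(p_c)\,\ell_c\widehat\tau_c+(1+\gamma)^2(1+\beta)\left(\frac2\beta+\frac1\gamma\right)\widehat\tau_c^2. \tag{6}$$

*With the default parameters, the same event gives*

$$|g_c(x)-s_c^\star(x)|\le5\ell_c\widehat\tau_c+\tfrac{75}4\widehat\tau_c^2, \tag{7}$$

$$|\widehat\ell_c-\ell_c|\le\min\left\{\tfrac{15}2\widehat\tau_c,\ 12\bar\tau_c\right\}. \tag{8}$$

Replacing $\delta$ by $\delta/Q$ covers $Q$ queries chosen independently of the noise. The proof is in Appendix A.2.

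**Comparison with the expected correction.** With $L_0=\log(10C/\delta)$, Theorem 2 of Anonymous (2026) bounds the correction-only error by

$$\frac{4r(\sigma_S+r\sigma_n)\sqrt{2L_0}}{\widehat n_c}+\frac{2\sigma_S^2\sqrt{dL_0}+2(\sigma_S+r\sigma_n)^2L_0}{\widehat n_c^2}. \tag{9}$$

Their allocation has $\sigma_n^2=(1+\sqrt d)/(2\rho)$, so (9) is at least $4d^{1/4}r\widehat\tau_c+\sqrt d\,\widehat\tau_c^2$. Another allocation can remove the factor $d^{1/4}$, but the term $\sqrt{dL_0}$ remains. Their PDC and PRDC bounds reduce the noise coefficient at the price of displacement terms as large as $4r\|\mu_c\|$ and $4r\|b_c-\mu_c\|$, where $b_c$ is the retrieved public mean. Equation (7) has neither kind of term, and it replaces the leading factor $r$ by $\ell_c$.

For example, take $d=768$, $C=100$, $r=1$, $\rho=.125$, $\delta=.05$, and $\widehat n_c=100$. Then (9) is about $2.66$ under their allocation and $1.21$ under an equal split. At the same total budget, (7) is at most $0.42\ell_c+0.14$.

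### 4.2 Class decisions and regularized scores

Equation (8) supplies a confidence interval for the clean score that can be computed from the release:

$$I_c=\left\{-t^2:\ t\ge0,\ |t-\widehat\ell_c|\le\tfrac{15}2\widehat\tau_c\right\}.$$

**Corollary 3 (Decisions and regularization).** *With the default parameters, the following hold on the event of Theorem 2.*

*(a) If $\ell_j-\ell_c>12(\tau_c+\tau_j)$ for all $j\ne c$, then RDC predicts $c$.*

*(b) Let $f_c$ be any other score, possibly depending on the release, and let $\bar f_c$ be its projection onto $I_c$. Then*

$$|\bar f_c-s_c^\star(x)|\le\min\left\{|f_c-s_c^\star(x)|,\ 30\ell_c\widehat\tau_c+225\widehat\tau_c^2\right\}.$$

Part (b) applies to PDC and PRDC computed from the Gaussian part of (1). The projected PRDC score keeps the benefit of an accurate public bank, and it obeys a dimension-free bound however mismatched the bank is.

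## 5 Limits of Private Score Recovery

### 5.1 Arbitrary private mechanisms

Fix a query of norm $r$. A mechanism *achieves errors $(\epsilon_c)$* on a family of datasets if, on each member and with probability at least $1-\delta$, it estimates every clean score of that member within $\epsilon_c$.

Throughout this subsection, assume $\delta\le1/2$, $C/\delta\ge1000$, and $\rho\le L/6$. Let $k$ be the largest integer with

$$k\sqrt\rho<\sqrt{L-\log9}-\sqrt{\log4}. \tag{10}$$

Let $\mathcal B(D)$ consist of the datasets obtained from $D$ by adding at most $2k$ records to each class. Put $\omega_c=2kr/(n_c+2k)$. The quantities $n_c,\ell_c,p_c,\tau_c$ refer to $D$.

**Theorem 4 (Lower bound around every dataset).** *No $\rho$-zCDP mechanism, even one designed for $x$ and $D$, achieves errors on $\mathcal B(D)$ that satisfy*

$$\epsilon_c<\max\left\{\frac{\ell_c\omega_c+\omega_c^2}6,\ (1+p_c)\ell_c\omega_c-2\omega_c^2\right\}\quad\text{for all }c. \tag{11}$$

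**Corollary 5 (Optimal rates and constants).**

*(a) No $\rho$-zCDP mechanism achieves errors on $\mathcal B(D)$ below $(\ell_c\bar\tau_c+\bar\tau_c^2)/150$ for all classes. With the default parameters, the score $-\widehat\ell_c^{\,2}$ achieves $240(\ell_c\bar\tau_c+\bar\tau_c^2)$. The optimal distance error is likewise of order $\bar\tau_c$.*

*(b) Let $L\to\infty$, $L/\rho\to\infty$, and $\max_c\tau_c/\ell_c\to0$, with $d$ arbitrary. The threshold (11) is at least $(2(1+p_c)-o(1))\ell_c\tau_c$. For fixed $\beta,\gamma$, RDC achieves $(2(1+\gamma)K_\beta(p_c)+o(1))\ell_c\tau_c$ on $\mathcal B(D)$.*

*(c) Let $A^\star$ be the infimum of the constants $A$ for which some $\rho$-zCDP release has all score errors at most $Ar\tau_c$ with probability at least $1-\delta$, for each query and each dataset with $\min_cn_c\ge n_0$. As $L$, $L/\rho$, and $n_0\sqrt{\rho/L}$ tend to infinity,*

$$A^\star\to8\quad\text{uniformly in }d.$$

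Since $K_1(p)\le\sqrt2(1+p)$, the single choice $\beta=1$ is asymptotically within $\sqrt2(1+\gamma)$ of the optimum for each dataset and query in (b). Since $K_p(p)=1+p$, the local constant $2(1+p)$ is exact when the classes share a value $p_c=p>0$.

### 5.2 Gaussian releases

The dimension term in (9) cannot be removed by better postprocessing.

**Theorem 6 (Sums and counts).** *Let $d\ge2$, $n_c\ge2$ for all $c$, $\delta\le1/2$, and $L_1=\log(C/(5\delta))>0$. Define $h_c>0$ by*

$$h_c^2=\min\left\{r^2,\ \frac{\sigma_S^2\sqrt{2(d-1)L_1}}{n_c^2}\right\}.$$

*Fix a query of norm $r$ and any estimator based on $(Y,\widetilde n)$, the true counts, and fixed public information. On some dataset with these counts, with probability greater than $\delta$, some class has score error at least $h_c^2/2$. The same statement holds for distance error at least $h_c/5$.*

Privacy forces $\sigma_S^2\ge r^2/(2\rho)$. For classes of equal size, a small constant error therefore requires order $(dL_1)^{1/4}/\sqrt\rho$ records per class from this release. RDC needs order $\sqrt{L/\rho}$.

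A natural alternative is to add Gaussian noise to further statistics, such as $\|S_c\|$. Releasing this norm removes $d$ from the worst-case score error. However, no Lipschitz choice of statistics gives the distance bound (8).

**Theorem 7 (Lipschitz statistics).** *Consider one class with known size $n$ and sum $S$. Suppose $R=n\sqrt{2\rho}\ge1$ and $d\ge10^4R^4$. Let $\Phi:\mathbb R^d\to\mathbb R^q$ be a public 1-Lipschitz map, possibly drawn at random independently of the data, and release $\Phi(S)+\mathcal N(0,\frac{r^2}{2\rho}I_q)$. Suppose an estimator has distance error at most $Ar/R$, where $A\ge1$, with probability at least $3/4$ for each such dataset and each query of norm $r$. Then $A\ge\frac1{16}\sqrt{\log R}$.*

Appendix B proves the results of this section.

## 6 Related Work

**Private prototypes and distance queries.** Anonymous (2026) is the closest work and supplies our model and score decomposition. Subtracting the expected estimation error appears earlier in Aoshima & Yata (2014). Wahdany et al. (2025) construct private prototypes, and He et al. (2026) derive decision stability from Euclidean prototype error. Kenthapadi et al. (2013) and Stausholm (2021) estimate distances between two private vectors from noisy random projections. For Gaussian sketches of dimension $q$, the variance at distance $\ell$ has order $\ell^4/q+\sigma^2\ell^2+\sigma^4q$, so each $q$ suits one distance scale. Backurs et al. (2024) release sums of distances under pure DP, with dimension-dependent error for squared Euclidean distances and a multiplicative error for unsquared ones. RDC treats public queries under zCDP, and its distance error is purely additive.

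**Privacy of the realized noise.** It is standard that Gaussian privacy loss depends on only one direction of the noise. Redberg & Wang (2021) privately publish realized per-instance privacy losses, and Wei et al. (2026) study the radial shape of additive noise. Our proof uses the convexity argument behind the extremality of randomized response (Kairouz et al., 2015), applied conditionally on the magnitude of the Gaussian loss. We know of no earlier version of the release $W_c$ or of Proposition 1.

**Sharp constants and lower bounds.** For scalar means under pure add/remove DP, Kulesza et al. (2024) find the worst-case constant and Takakura (2026) finds the local constant. Our factors $K_1(p)$ and $1+p$ have the same form as theirs. Theorem 4 refines packing arguments (Hardt & Talwar, 2010; Bun & Steinke, 2016) by using three datasets per class. Theorem 6 applies the classical random-sign argument for quadratic functionals (Ingster & Suslina, 2003; Collier et al., 2017). The summation over scales in Theorem 7 is a discrete Littlewood–Paley estimate (Stein, 1970).

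## 7 Conclusion and Limitations

One extra scalar per class gives prototype scores with optimal, dimension-free error. As in Anonymous (2026), the guarantee concerns queries independent of the noise and compares with empirical means. The lower bound for arbitrary mechanisms assumes $\rho\le L/6$. We do not know whether one release can attain the exact local constant for all queries at once. We report no experiments. The default parameters raise the sum-noise scale by a factor of up to $1.77$, so the better bound need not give better accuracy in moderate dimension.

## A Proofs of the Upper Bounds

### A.1 Privacy of the realized noise norm

**Lemma 8 (Gaussian comparison).** *For $T\in\mathbb R^q$, let $P_T$ be the law of $(T+G,\|G\|^2+\zeta)$, where $G\sim\mathcal N(0,I_q)$ and $\zeta$ is independent with density $\frac\gamma4e^{-\gamma|t|/2}$. Suppose $(1+\gamma)\|T-T'\|\le\kappa$. Write $\Lambda=dP_T/dP_{T'}$ and $\Lambda_*=d\mathcal N(\kappa,1)/d\mathcal N(0,1)$. Every convex $f:(0,\infty)\to[0,\infty)$ satisfies*

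$$\mathbb E_{P_{T'}}f(\Lambda)\le\mathbb E_{\mathcal N(0,1)}f(\Lambda_*).$$

*Proof.* The density of $P_T$ at $(v,w)$ is a constant, independent of $T$, times

$$\exp\left(-\tfrac12\|v-T\|^2-\tfrac\gamma2\big|w-\|v-T\|^2\big|\right).$$

Put $U=\frac12(\|v-T'\|^2-\|v-T\|^2)$ and $z=w-\|v-T\|^2$. Then

$$\log\Lambda=U+\tfrac\gamma2\big(|z-2U|-|z|\big),\qquad\text{so}\qquad|\log\Lambda|\le B:=(1+\gamma)|U|. \tag{12}$$

Let $h=\|T-T'\|$. The variable $U$ has law $\mathcal N(h^2/2,h^2)$ under $P_T$ and law $\mathcal N(-h^2/2,h^2)$ under $P_{T'}$. Hence $B$ has the same law under both. For bounded measurable $\psi$,

$$\mathbb E_{P_{T'}}[\Lambda\psi(B)]=\mathbb E_{P_T}\psi(B)=\mathbb E_{P_{T'}}\psi(B),$$

which shows that $\mathbb E_{P_{T'}}[\Lambda\mid B]=1$.

The chord of $f$ over $[e^{-b},e^b]$ takes the value

$$F(b)=\frac{f(e^b)+e^bf(e^{-b})}{1+e^b}$$

at the point $1$. Enlarging the interval raises the chord, so $F$ is nondecreasing. Given $B$, the variable $\Lambda$ lies in $[e^{-B},e^B]$ and has mean one. Bounding $f$ by its chord gives $\mathbb E_{P_{T'}}f(\Lambda)\le\mathbb EF(B)$.

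For the Gaussian pair, $B_*=|\log\Lambda_*|$ also has the same law under both measures. Moreover, $\Lambda_*$ is always an endpoint of $[e^{-B_*},e^{B_*}]$. The same argument therefore gives the equality $\mathbb E_{\mathcal N(0,1)}f(\Lambda_*)=\mathbb EF(B_*)$.

For a standard normal $N$,

$$B\overset d=(1+\gamma)h\,|N+h/2|,\qquad B_*\overset d=\kappa\,|N+\kappa/2|.$$

For $s,t\ge0$, the derivative of $\Pr(|N+t|\le s)$ in $t$ is $\varphi(s+t)-\varphi(s-t)\le0$, where $\varphi$ is the normal density. Since $h\le(1+\gamma)h\le\kappa$, the variable $B_*$ stochastically dominates $B$. Thus $\mathbb EF(B)\le\mathbb EF(B_*)$. □

*Proof of Proposition 1.* The class blocks are independent, and adjacent datasets change only one. After rescaling, that block has law $P_T$ with $T=(S_c/\sigma_S,n_c/\sigma_n)$. Adjacency gives $\|T-T'\|^2\le r^2/\sigma_S^2+1/\sigma_n^2$, so Lemma 8 applies with $\kappa=\sqrt{2\rho}$. Taking $f(t)=t^\alpha$ gives

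$$\mathbb E_{P_{T'}}\Lambda^\alpha\le e^{\alpha(\alpha-1)\kappa^2/2}=e^{\alpha(\alpha-1)\rho}.$$

Taking $f(t)=\max\{t-e^\varepsilon,0\}$ gives the comparison of $(\varepsilon,\delta')$ guarantees.

For sharpness, add a record of norm $r$, so that $(1+\gamma)^2h^2=2\rho$. Under $P_T$, the variable $z$ in (12) is symmetric and independent of $U$. When $z\le0\le U$, we have $\log\Lambda=(1+\gamma)U$. Hence, for $\lambda>0$,

$$\mathbb E_{P_{T'}}\Lambda^{\lambda+1}=\mathbb E_{P_T}\Lambda^\lambda\ge\tfrac12\left(\mathbb E_{P_T}e^{\lambda(1+\gamma)U}-1\right)\ge\tfrac12\left(e^{\lambda^2\rho}-1\right).$$

Letting $\lambda\to\infty$ excludes every smaller zCDP parameter. □

### A.2 Score decomposition and concentration

*Proof of Theorem 2.* Drop the class index and put $\nu=\widehat n-n$. The map $t\mapsto\max\{t,1\}$ is 1-Lipschitz and fixes $n$, so $|\nu|\le\sigma_n|H|$. As in Anonymous (2026), we start from $Y/\widehat n=\mu+(\sigma_SG-\nu\mu)/\widehat n$. On substitution into (4), the terms containing $\|G\|^2$ cancel:

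$$g(x)-s^\star(x)=\frac{2\ell}{\widehat n}\,u^\top(\sigma_SG-\nu\mu)+\frac{2\nu\sigma_SG^\top\mu+(\sigma_S^2H^2-\nu^2\|\mu\|^2)+\sigma_S^2\zeta}{\widehat n^2}. \tag{13}$$

Choose a unit vector $w$ with $\mu=\|\mu\|w$, and consider the events

$$(u^\top G)^2+H^2\le2L,\qquad(w^\top G)^2+H^2\le2L,\qquad|\zeta|\le2L/\gamma. \tag{14}$$

The first two left-hand sides are $\chi^2_2$ variables. Each of the three events fails with probability $e^{-L}$, so all hold for all classes with probability at least $1-3Ce^{-L}=1-\delta$. We work on this event.

Since $r\sigma_n=\sigma_S/\sqrt\beta$, Cauchy–Schwarz gives

$$|u^\top(\sigma_SG-\nu\mu)|\le\sigma_S\left(|u^\top G|+\frac p{\sqrt\beta}|H|\right)\le\sigma_S\sqrt{2L(1+p^2/\beta)}.$$

Using $\beta\le1$, we also have

$$|2\nu\sigma_SG^\top\mu|\le\frac{2\sigma_S^2}\beta|H||w^\top G|\le\frac{2L\sigma_S^2}\beta,\qquad\big|\sigma_S^2H^2-\nu^2\|\mu\|^2\big|\le\frac{2L\sigma_S^2}\beta.$$

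The last inequality holds because both terms lie in $[0,\sigma_S^2H^2/\beta]$. By (3), $2L\sigma_S^2/\widehat n^2=(1+\gamma)^2(1+\beta)\widehat\tau^2$. Inserting these bounds and the bound on $\zeta$ into (13) proves (6). Since $K_1(p)\le2$, the default parameters give (7).

Because $\ell^2\in[0,4r^2]$, the clipping in (5) cannot increase the error. Thus $|\widehat\ell^{\,2}-\ell^2|\le5\ell\widehat\tau+\frac{75}4\widehat\tau^2$, which implies

$$\widehat\ell^{\,2}\le(\ell+5\widehat\tau)^2,\qquad\left(\ell-\tfrac52\widehat\tau\right)^2\le\widehat\ell^{\,2}+25\widehat\tau^2\le(\widehat\ell+5\widehat\tau)^2.$$

Hence $|\widehat\ell-\ell|\le\frac{15}2\widehat\tau$.

Finally, (14) gives $|\nu|\le\sigma_n\sqrt{2L}\le2n\tau/r$. If $\tau\le r/6$, then $\widehat n\ge2n/3$, and so $\frac{15}2\widehat\tau\le12\tau=12\bar\tau$. Otherwise, $|\widehat\ell-\ell|\le2r\le12\bar\tau$. This proves (8). □

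### A.3 Proof of the decision corollary

*Proof of Corollary 3.* In (a), Equation (8) gives $\widehat\ell_c<\widehat\ell_j$ for every $j\ne c$. Equation (5) applies the same nonincreasing function to every score, so $g_c(x)>g_j(x)$.

In (b), the interval $I_c$ contains $s_c^\star(x)$, so projection cannot increase the error. Every point of $I_c$ equals $-t^2$ for some $t$ with $|t-\ell_c|\le15\widehat\tau_c$. Its error is therefore at most $15\widehat\tau_c(2\ell_c+15\widehat\tau_c)$. □

## B Proofs of the Lower Bounds

### B.1 Arbitrary private mechanisms

We use a form of the probability-preservation inequality for Rényi divergence (Mironov, 2017).

**Lemma 9 (Transfer of probabilities).** *Let $P,Q$ be the output laws of a $\rho$-zCDP mechanism on datasets at most $k$ adjacency steps apart. If $P(E)>0$, then*

$$\sqrt{\log(1/Q(E))}\le\sqrt{\log(1/P(E))}+k\sqrt\rho.$$

*Proof.* For adjacent datasets, Hölder's inequality gives $P(E)\le e^{(\alpha-1)\rho}Q(E)^{1-1/\alpha}$. Equivalently,

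$$\log\frac1{Q(E)}\le\alpha\rho+\frac\alpha{\alpha-1}\log\frac1{P(E)}.$$

The infimum of the right side over $\alpha>1$ is $(\sqrt\rho+\sqrt{\log(1/P(E))})^2$. Apply this bound at each step. □

*Proof of Theorem 4.* We first find a feature that moves each score. Drop the class index, and put $a=\omega/r\in(0,1)$ and $m=u^\top\mu$. Adding $2k$ copies of $z=\pm ru$ moves the mean to $\mu+a(z-\mu)$. The squared distance to $x$ changes by $X\mp Z$, where

$$X=2a\ell m+a^2(r^2+\|\mu\|^2),\qquad Z=2\omega(\ell+am).$$

One choice of sign gives a change of magnitude $|X|+|Z|$.

The identity $r^2=\|x\|^2=\|\mu\|^2+2\ell m+\ell^2$ gives $m\ge-\ell/2$ when $\ell>0$. Our choice of $u$ gives the same inequality when $\ell=0$. Together with $a\le1$ and $a\ell\le2\omega$, this yields

$$Z\ge\max\{\ell\omega,\ 2\ell\omega-2\omega^2\},\qquad X\ge\omega^2-2\ell\omega,\qquad|X|\ge2p\ell\omega-2\omega^2.$$

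Consequently,

$$|X|+|Z|\ge\frac X3+Z\ge\frac{\ell\omega+\omega^2}3,\qquad|X|+|Z|\ge2(1+p)\ell\omega-4\omega^2.$$

Under (11), each class therefore has a feature $z_c$ of norm $r$ such that adding $2k$ copies changes its score by more than $2\epsilon_c$.

Suppose a mechanism achieves these errors. For $\theta\in\{0,1,2\}^C$, form $D_\theta$ by adding $k\theta_c$ copies of $z_c$ to each class $c$, and let $P_\theta$ be the output law. Let $E_{\theta,c}$ be the set of outputs for which class $c$, and no other class, violates its tolerance relative to $D_\theta$. For fixed $\theta$ these sets are disjoint, so

$$\sum_\theta\sum_cP_\theta(E_{\theta,c})\le3^C\delta. \tag{15}$$

Fix a pair $(\theta,c)$ with $\theta_c=1$. Obtain $\theta^0$ and $\theta^2$ by changing that coordinate to $0$ and $2$. No estimate for class $c$ is within tolerance for both, and the other classes have unchanged scores. Every output that succeeds on $D_\theta$ therefore lies in $E_{\theta^0,c}\cup E_{\theta^2,c}$.

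It follows that some $\theta'\in\{\theta^0,\theta^2\}$ has $P_\theta(E_{\theta',c})\ge(1-\delta)/2\ge1/4$. The datasets $D_\theta$ and $D_{\theta'}$ are $k$ steps apart. Lemma 9 and (10) give

$$P_{\theta'}(E_{\theta',c})\ge\exp\left(-\big(k\sqrt\rho+\sqrt{\log4}\big)^2\right)>9e^{-L}=\frac{3\delta}C.$$

There are $C3^{C-1}$ pairs $(\theta,c)$ with $\theta_c=1$, and they produce distinct pairs $(\theta',c)$. Summing contradicts (15). □

*Proof of Corollary 5.* We have $L\ge8$. The right side of (10), divided by $\sqrt L$, increases with $L$ and exceeds $0.43$ at $L=8$. Since $\rho\le L/6$, it follows that $k\ge1$ and $2k\ge k+1\ge0.43\sqrt{L/\rho}$. Also $k\le\sqrt{L/\rho}$. Using $\min\{kr/n_c,r/2\}\le\omega_c\le\min\{2kr/n_c,r\}$, we obtain

$$\bar\tau_c/5\le\omega_c\le2\bar\tau_c.$$

Use primes for a dataset in $\mathcal B(D)$. Every such dataset has $\tau_c'\le\tau_c$ and $\|\mu_c'-\mu_c\|\le2\omega_c\le4\bar\tau_c$.

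(a) The lower bound follows from the first term of (11). By (8), the error of $-\widehat\ell_c^{\,2}$ is at most

$$12\bar\tau_c(2\ell_c'+12\bar\tau_c)\le24\ell_c\bar\tau_c+240\bar\tau_c^2.$$

Similarly, distance errors $\eta\bar\tau_c$ with $\eta\le1$ would give score errors at most $9\eta(\ell_c\bar\tau_c+\bar\tau_c^2)$. Thus $\eta\ge1/1350$.

(b) Here $k\sim\sqrt{L/\rho}$ and $k/n_c\to0$, so $\omega_c=(2+o(1))\tau_c$. The second term of (11) gives the lower bound. For the upper bound, $\|\mu_c'-\mu_c\|=o(\ell_c)$ implies $\ell_c'=(1+o(1))\ell_c$ and $\|u_c'-u_c\|=o(1)$. Hence $p_c'=p_c+o(1)$. On (14), the relative count error is $O(\tau_c/r)=o(1)$, so $\widehat\tau_c\le(1+o(1))\tau_c$. Substitution into (6) proves the claim.

(c) Take $\beta=1$ and fix $\gamma$. We have $\tau_c=o(r)$ uniformly, and $\widehat\tau_c=(1+o(1))\tau_c$ on (14). Since $\ell_c\le2r$ and $K_1\le2$, Equation (6) gives $\limsup A^\star\le8(1+\gamma)$. This holds for every $\gamma>0$.

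For the reverse inequality, let each class of $D$ contain $n_0$ copies of $-x$. Then $\ell_c=2r$ and $p_c=1$. A release with constant $A$ achieves errors $Ar\tau_c$ on $\mathcal B(D)$, so (b) forces $A\ge8-o(1)$. Neither bound involves $d$. □

### B.2 Postprocessing of sums and counts

*Proof of Theorem 6.* Choose coordinates with $x=re_1$. In the null dataset, class $c$ has mean $(r-h_c)e_1$. In alternative $(c,w)$, only that class changes, to mean $(r-h_c)e_1+h_cw$, where

$$w\in\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}.$$

The distance changes from $h_c$ to $\sqrt2h_c$, and the score changes by $h_c^2$.

These means lie in the radius-$r$ ball. Every point of that ball is the mean of $n_c\ge2$ features of norm $r$: deform a regular polygon continuously into a repeated point until its mean has the required norm, and then rotate.

Let $P_0$ be the null law of the release, and let $P_c$ be the mixture of alternatives $(c,w)$ over uniform $w$. With $w'$ an independent copy,

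$$\mathbb E_{P_0}\left(\frac{dP_c}{dP_0}\right)^2=\mathbb E\exp\left(\frac{n_c^2h_c^2\,w^\top w'}{\sigma_S^2}\right)=\cosh^{d-1}\left(\frac{n_c^2h_c^2}{(d-1)\sigma_S^2}\right)\le e^{L_1},$$

where we used $\cosh t\le e^{t^2/2}$.

Suppose that on each of these datasets, with probability at least $1-\delta$, all score errors are below $h_c^2/2$. Let $E_c$ be the event that exactly class $c$ violates this tolerance relative to the null. Success under alternative $(c,w)$ implies $E_c$, so $P_c(E_c)\ge1/2$. Cauchy–Schwarz gives $P_0(E_c)\ge e^{-L_1}/4=5\delta/(4C)$. The events are disjoint, so the null failure probability exceeds $\delta$, a contradiction. The same argument applies to distances because $\sqrt2-1>2/5$. □

### B.3 Gaussian perturbation of Lipschitz statistics

*Proof of Theorem 7.* Measure the sum $S$, the scaled query $nx$, and the release in units of $r/\sqrt{2\rho}$. The noise is then standard, $\Phi$ remains 1-Lipschitz, and the distance from $nx$ to $S$ is estimated within $A$. Every point of the radius-$R$ sphere is both an admissible query and an admissible sum. If $\Phi$ is random, unconditional expectations below include its randomness.

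**A family of distance scales.** Let $\pi(v)=Rv/\max\{\|v\|,R/2\}$. This map is twice the projection onto a ball, so $\Psi=\Phi\circ\pi$ is 2-Lipschitz. Draw independent $U,U'\sim\mathcal N(0,R^2I_d/d)$. For $0\le j\le J=\lfloor R/(5A)\rfloor$, put

$$t_j=5jA,\qquad a_j=1-\frac{t_j^2}{2R^2},\qquad U_j=a_jU+\sqrt{1-a_j^2}\,U'.$$

Then $U_j$ has the same law as $U$, and $U_j-U\sim\mathcal N(0,t_j^2I_d/d)$. Experiment $j$ uses query $\pi(U)$ and sum $\pi(U_j)$. On inadmissible queries, let the estimator output zero.

If $X\sim\mathcal N(0,s^2I_d/d)$ with $0<s\le R$, then

$$\mathbb E(\|X\|-s)^2\le\operatorname{Var}(\|X\|^2)/s^2\le2R^2/d.$$

Except with probability $54R^2/d$, the norms of $U$, $U_j$, and $U_j-U$ are therefore within $1/3$ of $R$, $R$, and $t_j$. On this event, the query and sum lie on the sphere and their distance is within one of $t_j$. The estimate thus lies in $[t_j-2A,t_j+2A]$ with probability at least $3/4-54R^2/d$.

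**Gaussian approximation.** Condition on $U$ and $\Phi$. Put $m_j=\mathbb E[\Psi(U_j)\mid U,\Phi]$ and $V=\Psi(U_j)-m_j$. The vector $V$ is a centered, $(2R/\sqrt d)$-Lipschitz function of a standard Gaussian vector. Let $V'$ be an independent copy.

A centered, real, $b$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^f\le e^{b^2/2}$ (Boucheron et al., 2013, Theorem 5.5). This inequality and Jensen's inequality bound the chi-square divergence of the release from $\mathcal N(m_j,I_q)$:

$$1+\chi^2=\mathbb Ee^{V^\top V'}\le\mathbb Ee^{2R^2\|V\|^2/d}\le\mathbb Ee^{2R^2\|V-V'\|^2/d}\le\left(1-\frac{32R^4}{d^2}\right)^{-d/2}\le e^{32R^4/d}.$$

The third inequality holds because $\|V-V'\|^2$ is at most $8R^2/d$ times a $\chi_d^2$ variable. Since $d\ge10^4R^4$, the total variation distance is at most $\frac12\sqrt{\chi^2}<0.03$, and $54R^2/d<0.006$.

If the release is replaced by $\mathcal N(m_j,I_q)$, the estimate therefore still lies in $[t_j-2A,t_j+2A]$ with probability at least $2/3$. These intervals are disjoint, so consecutive replacement experiments have total variation distance at least $1/3$. By Pinsker's inequality, this distance is at most $\frac12\mathbb E\|m_j-m_{j+1}\|$. Hence

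$$\mathbb E\|m_j-m_{j+1}\|^2\ge4/9\qquad(0\le j<J). \tag{16}$$

**Summation over scales.** For fixed $\Phi$, expand $\Psi=\sum_{i\ge0}\Psi_i$ into orthogonal Hermite components for the law of $U$, and put $w_i=\mathbb E\|\Psi_i(U)\|^2$. For $U^{(a)}=aU+\sqrt{1-a^2}\,U'$, Mehler's formula states that $\mathbb E[\Psi_i(U^{(a)})\mid U]=a^i\Psi_i(U)$. The Lipschitz bound then gives

$$2\sum_iw_i(1-a^i)=\mathbb E\|\Psi(U)-\Psi(U^{(a)})\|^2\le8R^2(1-a).$$

Dividing by $2(1-a)$ and letting $a\uparrow1$ yields $\sum_iiw_i\le4R^2$. Since $m_j=\sum_ia_j^i\Psi_i(U)$ and $0\le a_j^i-a_{j+1}^i\le i(a_j-a_{j+1})$,

$$\sum_{j<J}\frac{\mathbb E\|m_j-m_{j+1}\|^2}{a_j-a_{j+1}}=\sum_iw_i\sum_{j<J}\frac{(a_j^i-a_{j+1}^i)^2}{a_j-a_{j+1}}\le\sum_iiw_i\sum_{j<J}(a_j^i-a_{j+1}^i)\le4R^2.$$

Average over $\Phi$, apply (16), and substitute $a_j-a_{j+1}=25A^2(2j+1)/(2R^2)$. This gives

$$225A^2\ge\sum_{j<J}\frac2{2j+1}\ge\log(2J+1)\ge\log\frac R{5A}.$$

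Since $A\ge1$, we have $\log(5A)\le5A^2$. Therefore $\log R\le230A^2\le(16A)^2$. □
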